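\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}


\begin{document}

\title{\Large \bf Relevant rank correlations under small unbiased measurement errors of unknown distribution: rounding is asymptotically the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Measurements usually come with error bars but without an error distribution. We ask what such data reveal about the rank correlation of the true values. The errors are only assumed to be conditionally unbiased, with conditional standard deviations at most $\sigma_1$ and $\sigma_2$. The latent distribution is arbitrary with continuous margins. The observed distribution has a bounded, almost everywhere continuous density with bounded marginal densities $g_1,g_2$.\\

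We show that, as $\sigma_1,\sigma_2\to0$ at a fixed ratio, the latent values of Kendall's $\tau$ compatible with the observed distribution form an interval of half-length
$\sqrt{12}\,(\sigma_1\int g_1^2+\sigma_2\int g_2^2)(1+o(1))$.
A formula with the same constant holds for Spearman's $\rho$ and for every measure of concordance that is the mean of a rank $U$-statistic. The effect of measurement error is thus of first order, whereas the usual corrections are of second order. To first order, the endpoints are found by rounding the data to a grid of mesh $\sqrt{12}\,\sigma_a$ and breaking the ties in the two extreme ways. For errors of order $n^{-1/2}$ and finite Fisher information, this gives a test for relevant correlation that attains the local power envelope, even among tests that need only be valid for independent uniform errors. For errors that vanish more slowly, we give a confidence interval that is valid in finite samples and has asymptotically minimal length.
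\end{abstract}

\section{Introduction}
\label{introduction}

In astronomy, economics and many other fields a pair of quantities $X_i\in\R^2$ is only seen through
\begin{align}
\label{model}
Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n .
\end{align}
What is known about $\epsilon_i$ is typically an error bar, that is, the statement that the measurement is unbiased and has a certain precision:
\begin{align}
\label{M}
\E[\epsilon_{ia}\mid X_i]=0,\qquad \E[\epsilon_{ia}^2\mid X_i]\le\sigma_a^2,\qquad a=1,2 .
\end{align}
Put $\sigma=\sigma_1+\sigma_2$. Under \eqref{M} the covariance matrices of $X_i$ and $Z_i$ differ by $O(\sigma^2)$. Pearson's correlation is therefore affected only at second order, as in the correction for attenuation of \cite{spearman}. We determine what \eqref{M} implies for rank correlations.\\

\textbf{The question arises from the analysis of Hot Jupiters by \cite{bb}.} These authors consider a parameter $\theta$ that is the mean of a $U$-statistic of the latent sample, and propose a deconvolution test for the relevant hypotheses
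\begin{align}
\label{hyp}
H_0(\Delta):|\theta|\le\Delta\quad\text{vs}\quad H_1(\Delta):|\theta|>\Delta .
\end{align}
Their method needs a smooth latent density and independent errors with a completely known density. In their application the sample is pooled from several sources, only the approximate size of the errors is available, and a Laplace law is adopted as a working model. One would like to know which conclusions follow from the error bars alone. Condition \eqref{M} suits this purpose. It contains all models with independent centred errors of the stated precision, and it is preserved when samples from different populations and instruments are pooled.\\

\textbf{Our Contributions:}\\
Let the observed law $G$ have a bounded, almost everywhere continuous density with bounded margins. Let $\theta$ be Kendall's $\tau$, Spearman's $\rho$, or any other measure of concordance given by a rank kernel. Our main result, Theorem \ref{t1}, states that as $\sigma\to0$ with $\sigma_1/\sigma_2$ fixed, the latent values of $\theta$ compatible with $G$ form an interval with endpoints
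\begin{align}
\label{intro}
\theta(G)\pm\sqrt{12}\,(\sigma_1\kappa_1+\sigma_2\kappa_2)+o(\sigma).
\end{align}
Here $\kappa_1,\kappa_2$ are explicit functionals of $G$. The constant is that of \cite{sheppard}: rounding to a grid of mesh $L$ produces an error of variance $L^2/12$. So, to first order, no unbiased error hides more about a rank correlation than rounding with the same variance does.

This leads to a test for \eqref{hyp} that needs neither a bandwidth nor an error density. One rounds the data, breaks the ties in the least favourable way, and applies the usual rank test. When $\sigma$ is of order $n^{-1/2}$ and $G$ has finite Fisher information, this test attains the local power envelope (Theorem \ref{t2}). The envelope is the same if the errors are known to be independent of $X_i$. When $\sigma$ vanishes more slowly, an interval that is valid for every sample size attains the smallest possible length (Theorem \ref{t3}). Finally, even an infinite sample with independent errors can leave a first order ambiguity, with $2$ in place of $\sqrt{12}$ (Theorem \ref{t4}). We do not know whether this last constant is the best one.\\

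\underline{The main difficulty} is the upper bound in \eqref{intro}. The latent law may have arbitrary structure on the scale $\sigma$, so a Taylor expansion is not available. Bounding the probability that the errors reverse the order of a pair gives the right order, but not the constant. We instead split the population into small squares and attach to each the potential function of the martingale step from $X_i$ to $Z_i$. This function is nonnegative by unbiasedness, its integral is controlled by the variance, and its second derivative is bounded above by the observed density. These three facts give the sharp constant in Lemma \ref{l3}.\\

\textbf{Further Related Literature:}\\
The closest work is \cite{kitagawa}. They correct Kendall's $\tau$ and Spearman's $\rho$ by a term of order $\sigma^2$, using a small variance approximation in the spirit of \cite{chesher}. Such expansions keep a smooth latent law fixed. We keep the observed law fixed, and \eqref{intro} shows that the second order behaviour rests on a smoothness that the data cannot confirm under \eqref{M}. An unknown error law can be identified from replicates \citep{dhm}, or under independence, tail and structural conditions \citep{gassiat}. With a known error law, \cite{mynbaev} estimate distribution functions without smoothness assumptions. First order expansions over Wasserstein and martingale neighbourhoods are given by \cite{bartl} and \cite{sauldubois} for differentiable criteria. There the leading term comes from a gradient, while here it comes from the jumps of the kernel.\\

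\underline{Several ingredients are classical.} The extreme values of rank correlations over all ways of resolving the ties of a discrete law are studied by \cite{carley} and \cite{genest}. Potential functions are a standard tool for martingales \citep{chacon}, and the pointwise bound we use for their derivative is a version of the inequality of \cite{glaeser}. Inference from estimated bounds follows \cite{imbens}. The projection of a Kolmogorov--Smirnov band onto a latent parameter is used, for example, by \cite{ignatiadis}.\\

\textbf{Organization.}\\
Section \ref{results} states the results, Section \ref{size} illustrates the size of the effect, and Section \ref{proofs} contains the proofs.

\section{Results}
\label{results}

The pairs $(X_i,\epsilon_i)$ in \eqref{model} are independent and identically distributed. For laws $P,Q$ on $\R^2$ we write $P\prec_\sigma Q$ if $P$ has continuous marginal distribution functions and some joint law satisfying \eqref{M} has $X_i\sim P$ and $Z_i\sim Q$. The two errors may be dependent, and their law may vary with $X_i$. In all asymptotic statements $\sigma\to0$ with $\sigma_1/\sigma_2\in(0,\infty)$ fixed.

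A \emph{rank kernel} of order $m\ge2$ is a symmetric function $k$ of $m$ points in the plane that depends only on the orderings of their first and of their second coordinates. If ties occur, they are broken by the index. We put
\[
\theta(P)=\int k\,dP^{\otimes m},\qquad \Theta_\sigma(G)=\{\theta(P):P\prec_\sigma G\}.
\]
The set $\Theta_\sigma(G)$ is all that an infinite sample from $G$ reveals about the latent value of $\theta$.

Let $G$ have density $g$, marginal densities $g_a$ and marginal distribution functions $G_a$. The effect of exchanging two points that are neighbours in the first coordinate is described by
\[
j_1(x;y,y')=\tfrac12\,\E\big[k\big((x,y),(x-,y'),Z_3,\dots,Z_m\big)-k\big((x,y),(x+,y'),Z_3,\dots,Z_m\big)\big].
\]
Here $y\ne y'$, the $Z_i$ are independent with law $G$, and $x\pm$ denote one-sided limits. We set
\[
\kappa_1=\binom m2\iiint|j_1(x;y,y')|\,g(x,y)\,g(x,y')\,dx\,dy\,dy' ,
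\]
define $j_2$ and $\kappa_2$ by exchanging the roles of the coordinates, and let
\[
w=\sqrt{12}\,(\sigma_1\kappa_1+\sigma_2\kappa_2).
\]

\begin{assumption}
\
\begin{enumerate}
\item[(A1)] $k$ is a rank kernel.
\item[(A2)] The density $g$ is bounded and continuous almost everywhere, and $g_1,g_2$ are bounded.
\item[(A3)] $(y-y')\,j_a(x;y,y')\ge0$ for $a=1,2$, all $x$ and all $y\neq y'$.
\end{enumerate}
\end{assumption}

Assumption (A2) concerns only the observed law. Assumption (A3) says that making two neighbours concordant does not lower $\theta$. It holds whenever $\theta$ is nondecreasing in the concordance order (Lemma \ref{l7}), which is one of the axioms of \cite{scarsini} for a measure of concordance. For Kendall's $\tau$ we have
\[
j_a=\sgn(y-y'),\qquad\kappa_a=\int g_a^2 .
\]
Spearman's $\rho$ has the kernel $\frac12\sum\sgn(x_{i1}-x_{j1})\sgn(x_{i2}-x_{l2})$, where the sum runs over the permutations $(i,j,l)$ of $(1,2,3)$. In this case
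\[
j_1=G_2(y)-G_2(y'),\qquad \kappa_1=3\iiint|G_2(y)-G_2(y')|\,g(x,y)g(x,y')\,dx\,dy\,dy'.
\]

\begin{theorem}
\label{t1}
Under (A1) to (A3) the set $\Theta_\sigma(G)$ is an interval, and
\[
\inf\Theta_\sigma(G)=\theta(G)-w+o(\sigma),\qquad \sup\Theta_\sigma(G)=\theta(G)+w+o(\sigma).
\]
Under (A1) and (A2) alone, $\sup_{P\prec_\sigma G}|\theta(P)-\theta(G)|\le w+o(\sigma)$.
\end{theorem}

The last statement also covers rank statistics such as Hoeffding's $D$, but without (A3) we do not claim that it is sharp. The endpoints are approached by simple models. A fraction $1-o(1)$ of the population is measured with an independent uniform error, and the rest is measured exactly.

\subsection{A Rounding Procedure}

For meshes $L_1,L_2>0$ let $[z]$ be the point of $L_1\Z\times L_2\Z$ nearest to $z$, with halves rounded up. The sets on which $[z]$ is constant are called \emph{cells}. For $0<\eta<1/2$ put
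\begin{align}
\label{T}
T^\pm(z)=[z]\pm\eta\,(L_1\tanh z_2,\;L_2\tanh z_1).
\end{align}
The ranks of the points $T^\pm(Z_i)$ do not depend on $\eta$. Each coordinate is rounded, and its ties are broken by the other coordinate, in increasing order for $T^+$ and in decreasing order for $T^-$.

Let $\hat\theta$ be the $U$-statistic with kernel $k$ computed from the $Z_i$. Let $\hat\theta^\pm$ be the same statistic computed from the $T^\pm(Z_i)$ with $L_a=\sqrt{12}\,\sigma_a$. The influence function of $\hat\theta$ and its variance are
\[
\dot\theta(z)=m\big(\E[k(z,Z_2,\dots,Z_m)]-\theta(G)\big),\qquad v^2=\int\dot\theta^2\,dG .
\]
Let $\hat v$ be a consistent estimator of $v$ under $G$, such as the jackknife \citep{arvesen}. Write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The \emph{rounding test} rejects $H_0(\Delta)$ if
\begin{align}
\label{test}
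\sqrt n\,\big(\max\{\hat\theta^-,-\hat\theta^+\}-\Delta\big)>z_{1-\alpha}\,\hat v .
\end{align}

We first take $\sigma$ of order $n^{-1/2}$, so that $w$ and the sampling error are comparable. A sequence of observed laws $Q_n$ is called \emph{local} if $Q_n^{\otimes n}$ is contiguous to $G^{\otimes n}$. It is a \emph{local null sequence} if in addition $P_n\prec_\sigma Q_n$ for some $P_n$ with $|\theta(P_n)|\le\Delta$, for all large $n$.

\begin{theorem}
\label{t2}
Assume (A1) to (A3), $v>0$, $\theta(G)=\Delta>0$, and that $\sqrt n\,\sigma$ has a limit in $(0,\infty)$. Put $\omega=\lim\sqrt n\,w$. For a bounded function $h$ with $\int h\,dG=0$ let $G_n$ have density $g\,(1+h/\sqrt n)$, and put $b=\int\dot\theta\,h\,dG$.
\begin{enumerate}
\item[(i)] Along every local null sequence the rejection probability of \eqref{test} has limit superior at most $\alpha$.
\item[(ii)] Along $G_n$ it converges to $\Phi\big((b-\omega)/v-z_{1-\alpha}\big)$.
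\item[(iii)] Suppose also that $G$ has finite Fisher information, that is, $\sqrt g\in H^1(\R^2)$. Consider any sequence of tests that has property (i) for those local null sequences in which $\epsilon_i$ is independent of $X_i$ and uniform on a rectangle. Its rejection probability along $G_n$ has limit superior at most
\[
\Phi\big((b-\omega)_+/v-z_{1-\alpha}\big).
\]
\end{enumerate}
\end{theorem}

For $b\ge\omega$ the rounding test is thus asymptotically most powerful, and for $b<\omega$ no valid test has asymptotic power above $\alpha$. The case $\theta(G)=-\Delta$ is symmetric. If $\omega>0$, a test that ignores the errors, or that corrects $\hat\theta$ by a term of order $\sigma^2$, exceeds the bound in (iii) at $b=\omega$. It therefore fails to hold its level, already for independent errors.\\

\textbf{Remark: Confidence Intervals}\\
Assume (A1) to (A3), $v>0$ and $\kappa_1+\kappa_2>0$, and multiply both meshes by a fixed factor larger than one. By Theorem \ref{t1} and the expansion \eqref{expansion} below, the interval
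\[
\big[\hat\theta^--z_{1-\alpha/2}\,\hat v/\sqrt n,\ \hat\theta^++z_{1-\alpha/2}\,\hat v/\sqrt n\big]
\]
contains all of $\Theta_\sigma(G)$ with asymptotic probability at least $1-\alpha$ under $G$. This holds at whatever speed $\sigma$ tends to zero.

Validity can also be had for every $n$ and every observed law, although we have no efficient algorithm for the resulting interval. Let $d(P,Q)=\sup_R|P(R)-Q(R)|$, where $R$ runs over all rectangles, meaning products of two possibly unbounded intervals. Let $\hat Q_n$ be the empirical law of the $Z_i$. By \cite{kiefer} there is a constant $c_\alpha$ such that $\p(d(\hat Q_n,Q)>c_\alpha/\sqrt n)\le\alpha$ for all $n$ and all laws $Q$ of $Z_i$. Define $\mathcal C_n$ as the closed convex hull of
\[
\big\{\theta(P):P\prec_\sigma Q\text{ for some }Q\text{ with }d(\hat Q_n,Q)\le c_\alpha/\sqrt n\big\}.
\]
We call a confidence interval \emph{valid} if it covers $\theta(P)$ with probability at least $1-\alpha$ whenever $Z_i\sim Q$ and $P\prec_\sigma Q$.

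\begin{theorem}
\label{t3}
Under (A1) the interval $\mathcal C_n$ is valid. Assume in addition (A2), (A3), $Z_i\sim G$, $\sigma\to0$ and $\sqrt n\,\sigma\to\infty$, and fix $\delta>0$.
\begin{enumerate}
\item[(i)] With probability tending to one, $\mathcal C_n\subset[\theta(G)-w-\delta\sigma,\ \theta(G)+w+\delta\sigma]$.
\item[(ii)] For large $n$, every valid interval has length at least $2w-\delta\sigma$ with probability at least $1-2\alpha$.
\item[(iii)] For large $n$ and all $\Delta\ge0$ with $|\theta(G)|\le\Delta+w-\delta\sigma$, every test that has level $\alpha$ for $H_0(\Delta)$ in the model \eqref{M} rejects with probability at most $\alpha$.
\end{enumerate}
\end{theorem}

By (i), the test that rejects when $\mathcal C_n$ misses $[-\Delta,\Delta]$ has power tending to one if $|\theta(G)|>\Delta+w+\delta\sigma$. Together with (iii), this identifies $(|\theta(G)|-w)_+$, up to $o(\sigma)$, as the largest threshold for which relevance can be established.

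\subsection{Independent Errors}

Theorem \ref{t2} shows that independence of $X_i$ and $\epsilon_i$ does not help when $\sigma$ is of order $n^{-1/2}$. The next result shows that, under independence, a first order ambiguity can persist for all sample sizes. Let $\psi$ be the density of $(\sigma_1U_1,\sigma_2U_2)$, where $U_1,U_2$ are independent with density
\[
\frac{4\cos^2(\pi x/2)}{\pi^2(1-x^2)^2}.
\]
This density is symmetric with variance one, and its characteristic function vanishes outside $[-\pi,\pi]$ \citep{bohman}.

\begin{theorem}
\label{t4}
Let $G$ have a compactly supported characteristic function, so that (A2) holds, and assume (A1) and (A3). There are laws $P^+$ and $P^-$ with densities, depending on $\sigma$, such that $P^+\star\psi=P^-\star\psi=G\star\psi$ and
\[
\theta(P^+)-\theta(P^-)=4\,(\sigma_1\kappa_1+\sigma_2\kappa_2)+o(\sigma).
\]
\end{theorem}

\section{Size of the effect and the Hot Jupiter data}
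\label{size}

If the observed margins are normal with standard deviations $\varsigma_1,\varsigma_2$, then for Kendall's $\tau$
\[
w=\sqrt{\frac3\pi}\,\Big(\frac{\sigma_1}{\varsigma_1}+\frac{\sigma_2}{\varsigma_2}\Big)\approx0.98\,\Big(\frac{\sigma_1}{\varsigma_1}+\frac{\sigma_2}{\varsigma_2}\Big),
\]
whatever the copula. The uncertainty is roughly the sum of the two noise-to-signal ratios. With ratios of $5\%$ we get $w\approx0.098$. This exceeds $2/(3\sqrt n)$, the asymptotic standard error of the sample $\tau$ under independence, from about $n=50$ on.

For their $108$ Hot Jupiters, \cite{bb} use error standard deviations of $0.06$ and $0.05$ dex and estimate Kendall's $\tau$ as $0.115$. For normal margins, $w$ exceeds $0.115$ as soon as both observed standard deviations are below $0.9$ dex. This suggests that the error bars alone may not determine even the sign of that correlation. It is only an indication, since we have not reanalysed the data and Theorem \ref{t1} does not quantify the remainder.

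\section{Proofs}
\label{proofs}

Limits are taken along an arbitrary sequence $\sigma\to0$, and the laws $P,Q$ may depend on $\sigma$. Constants $C$ do not depend on $\sigma$. We say that $Q$ is \emph{close to} $G$ if
\begin{align}
\label{close}
\sup_{R}\big\{Q(R)-(1+\delta)G(R)\big\}_+=o(\sigma)\qquad\text{for every }\delta>0,
\end{align}
where the supremum is over all rectangles.\\

\textbf{Proof of Theorem \ref{t1}}
\begin{proof}
A mixture of joint laws that satisfy \eqref{M} again satisfies \eqref{M}. Hence $\{P:P\prec_\sigma G\}$ is convex, and it contains $G$. Since $\theta$ is a polynomial along segments, $\Theta_\sigma(G)$ is an interval. Theorem \ref{upper} with $Q=G$ gives the upper bound, which is uniform because the sequence $P$ is arbitrary. Lemma \ref{l6} shows that it is attained under (A3).
\end{proof}

As a function of one argument, $k$ is constant on each of at most $m^2$ rectangles that partition the plane. Replacing one factor of the product measure at a time gives
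\begin{align}
\label{lip}
|\theta(P)-\theta(Q)|\le C\,d(P,Q).
\end{align}

For a configuration $\mathbf x=(x_1,\dots,x_m)$ and $e=(i,j,a)$ with $i<j$, let $s_e(\mathbf x)=1$ if $x_{ia}>x_{ja}$ and $s_e(\mathbf x)=-1$ otherwise. Write $\mathbf X=(X_1,\dots,X_m)$ and $\mathbf Z=(Z_1,\dots,Z_m)$, and put
\[
D_e=X_{ia}-X_{ja},\qquad F_e=\{s_e(\mathbf X)\ne s_e(\mathbf Z)\},\qquad W(t)=\min\{1,\sigma^2/t^2\}.
\]
In Lemmas \ref{l1} to \ref{l4} we assume (A1) and (A2), and that $X_i\sim P$ and $Z_i\sim Q$ realize $P\prec_\sigma Q$ with $Q$ close to $G$.

\begin{Lemma}
\label{l1}
\
\begin{enumerate}
\item[(i)] $d(Q,G)\to0$ and $d(P,G)\to0$. For each fixed rectangle $B$ we have $\p(\1_B(X_1)\ne\1_B(Z_1))\to0$.
\item[(ii)] $\p(X_{1a}\in I)\le C(|I|+\sigma)$ for all intervals $I$, and $\sup_x\E[W(X_{1a}-x)]\le C\sigma$.
\item[(iii)] $\p(F_e\mid\mathbf X)\le2W(D_e)$, and $\p(F_e\mid X_l)\le C\sigma$ for every $l$.
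\item[(iv)] For $e\ne e'$ we have $\p(F_e,|D_{e'}|\le\delta)\le C\sigma\delta+o(\sigma)$ uniformly in $\delta>0$, and $\p(F_e\cap F_{e'})=o(\sigma)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) The complement of a rectangle is a disjoint union of four rectangles, so \eqref{close} implies $d(Q,G)\to0$. The other claims follow because $\epsilon_1\to0$ in probability and $G$ has continuous margins.

(ii) Let $B^*$ be the rectangle $B$ enlarged by $2\sigma$ on every side. By Chebyshev's inequality, $\p(Z_1\in B^*\mid X_1)\ge1/2$ on $\{X_1\in B\}$. Hence, uniformly in $B$,
\begin{align}
\label{rect}
P(B)\le2Q(B^*)\le4G(B^*)+o(\sigma).
\end{align}
For a strip $B$ this is the first claim. For the second, cut the line into the intervals $x+[l\sigma,(l+1)\sigma)$, $l\in\Z$, on which $W(\cdot-x)\le C/(1+l^2)$.

(iii) On $F_e$ we have $|\epsilon_{ia}-\epsilon_{ja}|\ge|D_e|$. Apply Chebyshev's inequality and then (ii).

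(iv) By (iii) it suffices to bound $\E[W(D_e)\1\{|D_{e'}|\le\delta\}]$. If $e'$ involves an index that does not occur in $e$, we integrate over that point first and obtain $C(\delta+\sigma)\sigma$ from (ii). Otherwise $e$ and $e'$ are the two coordinates of one pair. We then condition on one point and cut the line as in (ii). By \eqref{rect} and the boundedness of $g$, a rectangle with sides $\sigma$ and $2\delta$ has $P$-mass at most $C\sigma(\delta+\sigma)+o(\sigma)$. This proves the first claim. With $\delta=\sigma^{1/3}$ it yields
\[
\p(F_e\cap F_{e'})\le\p(F_e,|D_{e'}|\le\delta)+2\sigma^2/\delta^2=o(\sigma).\qedhere
\]
\end{proof}

Put $J_1(z,z')=j_1(z_1;z_2,z_2')$ and $J_2(z,z')=j_2(z_2;z_1,z_1')$, and let $S_a=s_{(1,2,a)}(\mathbf X)-s_{(1,2,a)}(\mathbf Z)$.

\begin{Lemma}
\label{l2}
We have
\[
\theta(P)-\theta(Q)=\binom m2\sum_{a=1}^2\E[S_aJ_a(X_1,X_2)]+o(\sigma).
\]
\end{Lemma}
\begin{proof}
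Let $\mathbf x$ have no ties and let $e=(i,j,a)$. Move $x_{ja}$ once to just below and once to just above $x_{ia}$, and let $\iota_e(\mathbf x)$ be half of the first value of $k$ minus half of the second. Two linear orders that disagree on exactly one pair differ by an exchange of neighbours. Hence for every configuration $\mathbf z$
\begin{align}
\label{oneflip}
\Big|k(\mathbf x)-k(\mathbf z)-\sum_e\big(s_e(\mathbf x)-s_e(\mathbf z)\big)\iota_e(\mathbf x)\Big|\le C\,\1\{\text{at least two signs differ}\}.
\end{align}
We insert $\mathbf X$ and $\mathbf Z$ and take expectations. The right hand side becomes $o(\sigma)$ by Lemma \ref{l1}(iv), and by symmetry all pairs $i<j$ contribute equally. The points $X_3,\dots,X_m$ are independent of $(X_1,X_2,Z_1,Z_2)$. Integrating them out turns $\iota_{(1,2,a)}$ into $J_a$ computed with $P$ in place of $G$. As in \eqref{lip}, this function differs from $J_a$ by at most $Cd(P,G)=o(1)$. Since $\E|S_a|\le C\sigma$, the claim follows.
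\end{proof}

We now treat $a=1$. For a rectangle $B$ define measures on $\R$ by
\[
\mu_B(I)=\p(X_1\in B,\,X_{11}\in I),\qquad\gamma_B(I)=\p(X_1\in B,\,Z_{11}\in I),
\]
and functions
\[
M_B(x)=(\mu_B-\gamma_B)((-\infty,x]),\qquad u_B(x)=\E\big[\1_B(X_1)\{(x-Z_{11})_+-(x-X_{11})_+\}\big].
\]
The potential $u_B$ is Lipschitz with $u_B'=-M_B$ almost everywhere. By unbiasedness we may add $\epsilon_{11}\1\{X_{11}\le x\}$ inside the braces. The expression in braces then equals $|x-Z_{11}|$ if $x$ lies between $X_{11}$ and $Z_{11}$, and it is zero otherwise. Consequently
\begin{align}
\label{potential}
0\le u_B\le\sigma,\qquad\int u_B\,dx\le\tfrac12P(B)\,\sigma_1^2,\qquad\int|M_B|\,dx\le\sigma,
\end{align}
and $u_B$ vanishes at infinity.

We also need a comparison principle. Suppose two measures satisfy $\gamma(I)\le\bar\gamma(I)+r$ for all intervals $I$, and let $\phi\ge0$ be right-continuous with total variation $V(\phi)<\infty$. Then
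\begin{align}
\label{bv}
\int\phi\,d\gamma\le\int\phi\,d\bar\gamma+r\,\big(\norm\phi_\infty+V(\phi)\big).
\end{align}
Indeed, $\{\phi>t\}$ is a disjoint union of $N(t)$ intervals with $\int_0^\infty N(t)\,dt\le\norm\phi_\infty+V(\phi)$, and we integrate over $t$.

\begin{Lemma}
\label{l3}
Fix rectangles $B,B'$ and numbers $c,c',\lambda>0$. Suppose that $P(B)\le c\lambda$ and $P(B')\le c'\lambda$, and that for all intervals $I$
\[
\gamma_B(I)\le c|I|+r,\qquad\gamma_{B'}(I)\le c'|I|+r,
\]
where $0\le r=o(\sigma)$. Then
\[
\int|M_{B'}|\,d\mu_B\le\sqrt3\,cc'\lambda\,\sigma_1+o(\sigma).
\]
\end{Lemma}
\begin{proof}
For $t>0$ we have $M_B(x+t)\ge M_B(x)-ct-r$ and $M_B(x-t)\le M_B(x)+ct+r$. Integration gives
\[
0\le u_B(x\pm t)\le u_B(x)\mp tM_B(x)+rt+\tfrac12ct^2 .
\]
Optimizing over $t$, we find that for all $x$
\begin{align}
\label{glaeser}
|M_B(x)|\le r+\sqrt{2c\,u_B(x)} .
\end{align}
In particular $M_B^2\le2cu_B+2r|M_B|$, so that \eqref{potential} yields
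\begin{align}
\label{L2}
\int M_B^2\,dx\le c^2\lambda\sigma_1^2+o(\sigma^2).
\end{align}
The same bounds hold for $B'$ with $c'$ in place of $c$. Integration by parts shows that
\[
\int u_{B'}\,d\mu_B=\int u_{B'}\,d\gamma_B+\int M_BM_{B'}\,dx .
\]
By \eqref{bv} and \eqref{potential}, the first term on the right is at most $\frac12cc'\lambda\sigma_1^2+2r\sigma$. By \eqref{L2} and the Cauchy--Schwarz inequality, the second is at most $cc'\lambda\sigma_1^2+o(\sigma^2)$. Finally, \eqref{glaeser} for $B'$ and another application of the Cauchy--Schwarz inequality give
\begin{align*}
\int|M_{B'}|\,d\mu_B&\le r+\Big(2c'P(B)\int u_{B'}\,d\mu_B\Big)^{1/2}\\
&\le\Big(2cc'\lambda\cdot\tfrac32cc'\lambda\,\sigma_1^2\Big)^{1/2}+o(\sigma).\qedhere
\end{align*}
\end{proof}

For a square $B$ of side $\delta$, let $\bar g_B$ be the supremum of $g$ over the concentric square of side $3\delta$.

\begin{Lemma}
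\label{l4}
For fixed squares $B,B'$ of side $\delta$,
\[
\big|\E[S_1\1_B(X_1)\1_{B'}(X_2)]\big|\le\sqrt{12}\,\sigma_1\,\bar g_B\,\bar g_{B'}\,\delta^3+o(\sigma).
\]
\end{Lemma}
\begin{proof}
We add and subtract $\1\{X_{11}>Z_{21}\}$ in $S_1/2=\1\{X_{11}>X_{21}\}-\1\{Z_{11}>Z_{21}\}$. Since $\mu_B$ has no atoms, this gives
\begin{align}
\label{split}
\E[S_1\1_B(X_1)\1_{B'}(X_2)]=2\int M_{B'}\,d\mu_B-2\int M_B\,d\gamma_{B'} .
\end{align}

Fix $c>\delta\bar g_B$. Then $P(B)\to G(B)<c\delta$. Let $B^t$ be $B$ enlarged by $t$ on every side. If $t>0$ is fixed and small enough, \eqref{close} shows that
\[
\gamma_B(I)\le Q\big((I\times\R)\cap B^t\big)+\sigma^2/t^2\le c|I|+o(\sigma)
\]
uniformly in $I$. The same applies to $B'$ and any $c'>\delta\bar g_{B'}$. We use Lemma \ref{l3} with $\lambda=\delta$ and then let $c\downarrow\delta\bar g_B$ and $c'\downarrow\delta\bar g_{B'}$. This shows that the first term in \eqref{split} obeys the stated bound.

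It remains to prove that $\int M_B\,d\gamma_{B'}=o(\sigma)$. By Chebyshev's inequality and Lemma \ref{l1}(ii), $|M_B(x)|\le\E[W(X_{11}-x)]\le C_0\sigma$. By Lemma \ref{l1}(i) we may therefore replace $\gamma_{B'}$ by the measure $\gamma(I)=Q((I\times\R)\cap B')$. Define $\bar\gamma$ in the same way from $G$, and note that $\gamma(\R)\to\bar\gamma(\R)$. For fixed $t>0$ we apply \eqref{bv} to the measures $\gamma$ and $(1+t)\bar\gamma$ and to the functions $C_0\sigma\pm M_B$, whose variation is at most $2$. In view of \eqref{close}, the result is
\[
\Big|\int M_B\,d\gamma-\int M_B\,d\bar\gamma\Big|\le2C_0t\sigma+o(\sigma).
\]
Let $p$ be the density of $\bar\gamma$. For every $\phi\in C_c^\infty(\R)$ we have $\int M_B\phi\,dx=\int u_B\phi'\,dx$, and hence
\[
\Big|\int M_B\,d\bar\gamma\Big|\le C_0\sigma\norm{p-\phi}_1+\norm{\phi'}_\infty\sigma^2 .
\]
Since $t$ and $\norm{p-\phi}_1$ can be made arbitrarily small, the proof is complete.
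\end{proof}

\begin{theorem}
\label{upper}
Assume (A1) and (A2). If $Q$ is close to $G$ and $P\prec_\sigma Q$, then
\[
|\theta(P)-\theta(Q)|\le w+o(\sigma).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{l2} and the symmetry between the coordinates, it suffices to bound $\E[S_1J_1(X_1,X_2)]$. Fix a large square $K$ and partition it into squares of side $\delta$. By Lemma \ref{l1}, the following events contribute little to the expectation. The constant $C$ does not depend on $K$ or $\delta$.
\begin{itemize}
\item The event that $X_1$ or $X_2$ lies outside $K$ contributes at most $C\sigma G(K^c)+o(\sigma)$.
\item The event that both lie in the same row contributes at most $C\sigma\delta+o(\sigma)$.
\item The event that they lie in different columns contributes $o(\sigma)$. On this event either $|X_{11}-X_{21}|>\sigma^{1/3}$, or $X_{11}$ is within $\sigma^{1/3}$ of one of the finitely many column boundaries.
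\end{itemize}
There remain the ordered pairs $(B,B')$ of distinct squares in a common column. As $g_1$ and $g_2$ are bounded, $j_1$ is Lipschitz on $\{y>y'\}$ and on $\{y<y'\}$. We may thus replace $J_1$ on each $B\times B'$ by one of its values $j_{BB'}$, at a total cost of $C\sigma\delta$. Lemma \ref{l4} now gives
\[
\limsup\frac{|\E[S_1J_1(X_1,X_2)]|}{\sigma_1}\le\sqrt{12}\sum_{(B,B')}|j_{BB'}|\,\bar g_B\,\bar g_{B'}\,\delta^3+C\delta+CG(K^c).
\]
The density $g$ is bounded and continuous almost everywhere. By dominated convergence, the sum tends as $\delta\to0$ to the integral of $|j_1(x;y,y')|g(x,y)g(x,y')$ over the set where $(x,y),(x,y')\in K$. This is at most $\kappa_1/\binom m2$. Finally let $K$ increase to $\R^2$.
\end{proof}

We turn to the lower bound. We write $T^\pm G$ for the image of $G$ under \eqref{T}. This law has a density and gives each cell the same mass as $G$.

\begin{Lemma}
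\label{l5}
Assume (A1) to (A3) and $L_1,L_2=O(\sigma)$. Let the laws $G'$ have uniformly bounded marginal densities, and densities $g'$ with $\norm{g'-g}_1\to0$. Then
\[
\theta(T^\pm G')=\theta(G')\pm(L_1\kappa_1+L_2\kappa_2)+o(\sigma).
\]
\end{Lemma}
\begin{proof}
Let $k^\pm(z_1,\dots,z_m)=k(T^\pm z_1,\dots,T^\pm z_m)$. For $e=(i,j,a)$ let $A_e$ be the event $[z_i]_a=[z_j]_a$. The sign $s_e$ can only change on $A_e$, so the bounded kernel $k^\pm-k$ vanishes outside $\bigcup_eA_e$. In $\int(k^\pm-k)\,dG'^{\otimes m}$ we replace one factor $G'$ at a time by $G$. In each difference at least one of the two points in $e$ has law $G$ or $G'$, and we integrate over it first. The total error is at most $C\sigma\norm{g'-g}_1=o(\sigma)$. We may thus assume $G'=G$.

Let $Z_i\sim G$. By (A2), $\p(A_e\cap A_{e'})=O(\sigma^2)$ for $e\ne e'$. So \eqref{oneflip} expresses $\theta(T^\pm G)-\theta(G)$, up to $O(\sigma^2)$, as $\binom m2$ times a sum of one term for each coordinate. On $A_{(1,2,1)}$ the new sign is $\pm\sgn(Z_{12}-Z_{22})$. By (A3) the term for the first coordinate is therefore
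\[
\int\1\{[x]=[x']\}\big(\pm|j_1(x;y,y')|-\sgn(x-x')\,j_1(x;y,y')\big)\,g(x,y)g(x',y')\,dx\,dx'dy\,dy',
\]
where $[x]$ denotes rounding to $L_1\Z$. Replacing $g(x',y')$ by $g(x,y')$ costs at most
\[
C\norm{g_1}_\infty\int_{|t|\le L_1}\norm{g(\cdot+t,\cdot)-g}_1dt=o(\sigma).
\]
Integration over $x'$ then leaves
\[
\pm L_1\kappa_1\Big/\binom m2-2\int(x-[x])\,\phi(x)\,dx,
\]
where $\phi(x)=\iint j_1(x;y,y')g(x,y)g(x,y')\,dy\,dy'$ is integrable. The bounded periodic function $(x-[x])/L_1$ has mean zero and period $L_1\to0$. Hence the last integral is $o(\sigma)$.
\end{proof}

\begin{Lemma}
\label{l6}
Under (A1) to (A3) there are laws $P^\pm\prec_\sigma G$ with $\theta(P^\pm)=\theta(G)\pm w+o(\sigma)$.
\end{Lemma}
\begin{proof}
Take $L_a=\sqrt{12}\,\sigma_a$ and $\eta=\sigma$ in \eqref{T}. Let $g_*$ be equal on each cell to the infimum of $g$ over that cell, and put $q=(1-2\eta)^2g_*$. By (A2) and dominated convergence, $\int q\to1$.

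With probability $\int q$ we draw $Y$ from the density proportional to $q$, set $X=T^\pm(Y)$, and add an independent error that is uniform on the centred rectangle with sides $(1-2\eta)L_a$. The resulting $Z$ lies in the cell of $Y$. Its sub-probability density $q'$ thus has the same cell masses as $q$, and $q'\le q/(1-2\eta)^2\le g$. With the remaining probability we draw $X=Z$ from the density proportional to $g-q'$. Then $Z\sim G$, condition \eqref{M} holds, and the law $P^\pm$ of $X$ has a density.

The laws $P^\pm$ and $T^\pm G$ have the same cell masses and share the component $T^\pm q$. We can therefore couple $X_i\sim P^\pm$ and $X_i'\sim T^\pm G$ so that they lie in the same cell and $\p(X_i\ne X_i')\to0$. The two values of $k$ differ only if some point with $X_i\neq X_i'$ shares a row or column of cells with another point. This has probability $o(\sigma)$. Lemma \ref{l5} with $G'=G$ finishes the proof.
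\end{proof}

\begin{Lemma}
\label{l7}
Assume (A1) and (A2). Suppose that $\theta(P)\le\theta(P')$ whenever $P$ and $P'$ have the same continuous margins and the distribution function of $P$ is nowhere larger than that of $P'$. Then (A3) holds.
\end{Lemma}
\begin{proof}
Let $y>y'$ and let $U_z$ be the uniform law on the square of side $\delta$ centred at $z$. The laws
\[
G^\pm=(1-2t)G+t\,U_{(x\pm\delta,y)}+t\,U_{(x\mp\delta,y')}
\]
have the same margins, and $G^+$ has the larger distribution function. We expand $\theta(G^+)-\theta(G^-)$ and let $\delta\to0$. Configurations that do not have a point in each square cancel in the limit, which is therefore $2m(m-1)\,t^2j_1(x;y,y')+O(t^3)$. Hence $j_1(x;y,y')\ge0$. The function $j_1$ is antisymmetric in $(y,y')$, and $j_2$ is treated in the same way.
\end{proof}

\subsection{Tests and Confidence Intervals}

For any meshes $L_a=O(\sigma)$, the difference $\hat\theta^\pm-\hat\theta$ is a $U$-statistic with kernel $k^\pm-k$. Under $G$ this kernel has second moment $O(\sigma)$, so the difference has variance $O(\sigma/n)$ \citep{hoeffding}. Its mean is given by Lemma \ref{l5}. Thus, under $G$,
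\begin{align}
\label{expansion}
\hat\theta^\pm=\hat\theta\pm(L_1\kappa_1+L_2\kappa_2)+o(\sigma)+o_\p(n^{-1/2}).
\end{align}

\textbf{Proof of Theorem \ref{t2}}
\begin{proof}
Let $Q_n$ be local and let $H_n^2=\int(\sqrt{dQ_n}-\sqrt{dG})^2$. Contiguity forces $H_n^2=O(1/n)=o(\sigma)$. Since $\sqrt{Q_n(R)}\le\sqrt{G(R)}+H_n$, we have
\[
Q_n(R)\le(1+\delta)G(R)+(1+1/\delta)H_n^2 ,
\]
so $Q_n$ is close to $G$. By contiguity, \eqref{expansion} and the consistency of $\hat v$ also hold under $Q_n$, and the sample has no ties with probability tending to one. The Hoeffding decomposition of the bounded (symmetrized) kernel and Lindeberg's theorem give $\sqrt n(\hat\theta-\theta(Q_n))\to\mathcal N(0,v^2)$. Since $\hat\theta^\pm\to\Delta>0$ in probability, the left hand side of \eqref{test} equals
\[
\sqrt n\,\big(\hat\theta-\theta(Q_n)\big)+\sqrt n\,\big(\theta(Q_n)-w-\Delta\big)+o_\p(1).
\]
For a local null sequence the second term is at most $o(1)$ by Theorem \ref{upper}. For $Q_n=G_n$ it converges to $b-\omega$. This proves (i) and (ii).

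For (iii) fix $b_0<\min\{b,\omega\}$ and put $h_0=h-(b-b_0)\dot\theta/v^2$. This function is bounded and centred, with $\int\dot\theta h_0\,dG=b_0$. Let $G_n^0$ have density $g(1+h_0/\sqrt n)$. By Lemma \ref{l8} the tests have asymptotic level $\alpha$ along $G_n^0$. Under $G_n^0$ the log likelihood ratio of $G_n^{\otimes n}$ to $(G_n^0)^{\otimes n}$ converges to $\mathcal N(-t^2/2,t^2)$, where $t=\norm{h-h_0}_{L^2(G)}=(b-b_0)/v$. By the Neyman--Pearson lemma, the asymptotic power along $G_n$ is at most $\Phi(t-z_{1-\alpha})$. Now let $b_0\uparrow\min\{b,\omega\}$.
\end{proof}

A rounded law with independent uniform errors produces a histogram, which a test can partly tell apart from $g$. The next proof hides the histogram by choosing its mesh at random.

\begin{Lemma}
\label{l8}
In the setting of Theorem \ref{t2}(iii), let $h_0$ be bounded and centred with $b_0=\int\dot\theta h_0\,dG<\omega$. Then the rejection probability along $G_n^0$ has limit superior at most $\alpha$.
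\end{Lemma}
\begin{proof}
Fix $N$ and choose $r_1,\dots,r_N\in(0,1)$ with pairwise irrational ratios and $r_l\omega>b_0$. The $l$-th grid has meshes $r_l\sqrt{12}\,\sigma_a$. Let $[z]^l$ denote rounding to this grid and let $\Pi_l$ be the operator that averages over its cells. Put $f=\sqrt g$, and let $f_n$ be the square root of the density of $G_n^0$. Then, in $L^2(\R^2)$,
\begin{align}
\label{sobolev}
f_n=f+\frac{h_0f}{2\sqrt n}+O(1/n),\qquad\Pi_lf-f=\big\langle[z]^l-z,\nabla f\big\rangle+o(\sigma).
\end{align}
The second expansion is clear for $f\in C_c^\infty$. It extends to $H^1$ by density, since $\Pi_lf-f$ and the leading term both have norm at most $C\sigma\norm{\nabla f}_2$, the former by Poincar\'e's inequality.

\emph{Step 1: null sequences.} The density $q_{nl}=(\Pi_lf_n)^2/\norm{\Pi_lf_n}_2^2$ is constant on cells. We have $(\Pi_lf_n)^2\le\Pi_l(f_n^2)$ and $1-\norm{\Pi_lf_n}_2^2=\norm{f_n-\Pi_lf_n}_2^2=O(1/n)$. So the cell masses of $q_{nl}$ and $G_n^0$ differ by $O(1/n)$ in total.

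Take $\eta=n^{-2}$ in \eqref{T}. Let $P_{nl}$ be the law $T^-G_n^0$, rescaled on each cell so that it has the cell masses of $q_{nl}$. The rescaling changes $\theta$ by $O(1/n)$, so Lemma \ref{l5} gives
\[
\theta(P_{nl})=\Delta+\frac{b_0-r_l\omega+o(1)}{\sqrt n}.
\]
This lies in $[0,\Delta]$ for large $n$. Add an independent error that is uniform on the cell around the origin. Its variances are $r_l^2\sigma_a^2$, and the observed law $Q_{nl}$ is within total variation distance $2\eta$ of $q_{nl}$. Hence their $n$-fold products are within distance $2/n$, and we may work with $q_{nl}$.

\emph{Step 2: likelihood ratios.} Put $\zeta_{nl}=2\sqrt n\,\langle[z]^l-z,\nabla f\rangle/f$ on $\{f>0\}$ and $\zeta_{nl}=0$ elsewhere. Since $\nabla f=0$ almost everywhere on $\{f=0\}$, \eqref{sobolev} yields
\[
\big\|\sqrt n(\sqrt{q_{nl}}-f)-\tfrac12h_{nl}f\big\|_2\to0,\qquad h_{nl}=h_0+\zeta_{nl}.
\]
Moreover $|h_{nl}|\le|h_0|+C|\nabla f|/f\in L^2(G)$. Let $\Lambda_{nl}=\prod_{i\le n}(q_{nl}/g)(Z_i)$ and $Y_i=2(\sqrt{q_{nl}}/f-1)(Z_i)$. Under $G$ these two facts give
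\[
\sum_iY_i=\frac1{\sqrt n}\sum_i\Big(h_{nl}(Z_i)-\int h_{nl}\,dG\Big)-\frac14\int h_{nl}^2\,dG+o_\p(1),
\]
as well as $\sum_iY_i^2=\int h_{nl}^2\,dG+o_\p(1)$ and $\max_i|Y_i|=o_\p(1)$. Expanding the logarithm as in \citet[Theorem 7.2]{vdv}, we obtain
\[
\log\Lambda_{nl}=\frac1{\sqrt n}\sum_i\Big(h_{nl}(Z_i)-\int h_{nl}\,dG\Big)-\frac12\int h_{nl}^2\,dG+o_\p(1).
\]
The likelihood ratio $\Lambda_n^0$ of $G_n^0$ has the same expansion with $h_0$ in place of $h_{nl}$.

The coordinates of $[z]^l-z$, divided by the meshes, are sawtooth functions with mean zero, mean square $1/12$ and periods tending to zero. The product of two different ones has mean zero, because they either depend on different variables or have incommensurable periods. Hence $\zeta_{nl}\to0$ weakly in $L^2(G)$, and
\[
\int\zeta_{nl}\zeta_{nl'}\,dG\to V_l\,\1\{l=l'\},\qquad V_l\le V:=4\norm{\nabla f}_2^2\lim n\sigma^2 .
\]
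By Lindeberg's theorem, $(\Lambda_n^0,\Lambda_{n1},\dots,\Lambda_{nN})$ converges in distribution under $G$ to $(\Lambda,\Lambda\xi_1,\dots,\Lambda\xi_N)$. Here $\Lambda,\xi_1,\dots,\xi_N$ are independent lognormal variables with mean one, and $\operatorname{Var}\xi_l\le e^V$.

\emph{Step 3: averaging.} As the limits have mean one, the likelihood ratios are uniformly integrable, and each $Q_{nl}$ is local by Le Cam's first lemma. By Step 1 it is a local null sequence with independent uniform errors. Furthermore
\[
\E_G\Big|\frac1N\sum_l\Lambda_{nl}-\Lambda_n^0\Big|\to\E\Big|\frac1N\sum_l\xi_l-1\Big|\le\sqrt{e^V/N}.
\]
The rejection probability along $G_n^0$ therefore has limit superior at most $\alpha+\sqrt{e^V/N}$, and $N$ is arbitrary.
\end{proof}

\textbf{Proof of Theorem \ref{t3}}
\begin{proof}
Validity follows from the choice of $c_\alpha$. For (i), choose $t_n=o(\sigma)$ with $\sqrt n\,t_n\to\infty$. With probability tending to one, every $Q$ in the definition of $\mathcal C_n$ satisfies $d(Q,G)\le t_n$. Every sequence of laws with this property is close to $G$. By Theorem \ref{upper} and \eqref{lip},
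\[
\sup\big\{|\theta(P)-\theta(G)|:P\prec_\sigma Q,\ d(Q,G)\le t_n\big\}\le w+o(\sigma).
\]

Under $G$, a valid interval covers each of the two values $\theta(P^\pm)$ from Lemma \ref{l6} with probability at least $1-\alpha$. This gives (ii). In the situation of (iii), Theorem \ref{t1} shows that the interval $\Theta_\sigma(G)$ meets $[-\Delta,\Delta]$ for large $n$. So $G$ is itself an observed law under $H_0(\Delta)$.
\end{proof}

\subsection{Independent Errors}

\textbf{Proof of Theorem \ref{t4}}
\begin{proof}
We adapt the classical construction of distinct characteristic functions that agree near the origin \citep{feller}. Let the characteristic function of $G$ vanish outside $[-R,R]^2$. Then $G$ has a continuous density, and $g=g\star\phi$ for a Schwartz function $\phi$. The resulting bound $g\le g\star|\phi|$ gives (A2).

Put $L_a=2\pi/(\pi/\sigma_a+R+1)=2\sigma_a+o(\sigma)$. By Poisson summation, $g'(z)=g([z])$ is the density of a law $G'$. Its marginal densities are uniformly bounded because $g\le g\star|\phi|$, and $\norm{g'-g}_1\to0$ by Scheff\'e's lemma. Lemma \ref{l5} therefore gives
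\begin{align}
\label{gap}
\theta(T^+G')-\theta(T^-G')=4(\sigma_1\kappa_1+\sigma_2\kappa_2)+o(\sigma).
\end{align}

Now fix $\sigma$. For small $t>0$ consider the sheared lattice with points
\[
(L_1i_1\pm t\,i_2,\ L_2i_2\pm t\,i_1),\qquad i\in\Z^2 .
\]
Let $\chi^\pm$ be the indicator of the union of the squares of side $t^2$ centred at these points, normalized to have mean one. This function is periodic. For small $t$ its nonzero frequencies lie outside $\prod_a[-\pi/\sigma_a-R,\pi/\sigma_a+R]$. Hence $g\chi^\pm$ and $g$ have the same Fourier transform on $\prod_a[-\pi/\sigma_a,\pi/\sigma_a]$. It follows that $g\chi^\pm$ is the density of a law $P^\pm$ with $P^\pm\star\psi=G\star\psi$.

As $t\to0$, the law of the lattice index $i$ under $P^\pm$ converges to the law of the cell index under $G'$, pointwise and hence in total variation. For $m$ fixed distinct indices and small $t$, points in the corresponding squares are ordered in the same way as the images under $T^\pm$ of points in the corresponding cells. Under $G'$, two of $m$ points share a cell with probability $O(\sigma^2)$. We can thus choose $t$ so small that $|\theta(P^\pm)-\theta(T^\pm G')|\le C\sigma^2$, and the claim follows from \eqref{gap}.
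\end{proof}

\end{document}
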